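# A PROXIMAL ALGORITHM WITH A FIXED PARAMETER THAT IS ASYMPTOTICALLY MINIMAX FOR BOTH MONOTONE INCLUSIONS AND CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch and László gave an inertial proximal algorithm that converges weakly for every maximally monotone operator with a zero and has the rate $o(1/k^2)$ in convex minimization. Its proximal parameter grows like $k^2$. We construct an adaptive algorithm that uses one exact evaluation of a fixed resolvent $J_{\lambda A}$ per iteration, stores a fixed number of vectors, and is not told whether $A$ is a subdifferential. Started at distance $R$ from the zero set, its iterates converge strongly to the nearest zero. The residual is at most $R/(\lambda(k-c))$ for $k>c$, where $c$ is an absolute constant. When $A=\partial f$, the same iterates satisfy $f(x_k)-\min f\le(1+o(1))R^2/(\lambda k^2)$ uniformly in $f$. For each $f$, both the value gap and a computed subgradient are $o(1/k^2)$. The two leading constants are optimal among dimension-free bounds for deterministic algorithms using this resolvent. We also prove two obstructions. In infinite dimension, an algorithm with preset coefficients that stays bounded for all such operators cannot improve on the order of the proximal point method in convex minimization. In dimension at least four, a deterministic algorithm that reports computed resolvent pairs cannot be accelerated if its residual bound holds with $c=0$.

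**Key words.** inertial proximal algorithms, large step proximal method, maximally monotone operators, oracle complexity, strong convergence, Yosida regularization

**AMS subject classifications.** 47H05, 47J25, 65K05, 90C25, 90C60

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $A:\mathcal H\to2^{\mathcal H}$ is maximally monotone, with resolvent $J_{\lambda A}=(I+\lambda A)^{-1}$ and Yosida regularization $A_\lambda=(I-J_{\lambda A})/\lambda$. We consider the inclusion

$$0\in Ax, \tag{1.1}$$

whose solution set $S$ is assumed nonempty. For a starting point $x_0$ we write $\bar x=\operatorname{proj}_S x_0$ and $R=\|x_0-\bar x\|$. Evaluating the resolvent at $y$ reveals the point $(J_{\lambda A}y,A_\lambda y)$ of the graph of $A$, which we call an *observed pair*.

Attouch and Peypouquet [3] and Attouch and László [2] sought a single algorithm that solves (1.1) for every $A$ and has Nesterov's rate when $A=\partial f$. Their algorithms (RIPA) and (PRINAM) do so with resolvents whose index $\lambda_k$ is of order $k^2$. The choice of this index is singled out in [2, section 2.4.2] as a central question. Indeed, with such indices the plain proximal point method already has the rate $\mathcal O(1/k^3)$ [9].

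We determine what is possible without growing indices. The answer depends on whether the algorithm reacts to what it observes.

- **Preset coefficients.** In infinite dimension, convergence for every $A$ is compatible with the rate $\mathcal O(1/k^2)$ exactly when $\lambda_1+\dots+\lambda_k$ grows at least like $k^2$. This holds for any number of inertial, anchoring or Newton-like correction terms (Theorem 4.1 and Corollary 4.2).
- **Adaptive coefficients.** One fixed $\lambda$ suffices, with no loss in either leading constant. The certified large-step inertial proximal algorithm, (CLIPA) for short, generates pairs $v_k\in Ax_k$ such that $x_k\to\bar x$ strongly and, for $k>c$,

$$\|v_k\|\le\frac{R}{\lambda(k-c)}\ \text{ for every }A,\qquad f(x_k)-\min f\le\frac{(1+o(1))R^2}{\lambda k^2}\ \text{ if }A=\partial f. \tag{1.2}$$

The constant $c$ and the term $o(1)$ do not depend on the problem. The algorithm uses no function values, no bound on $R$, and no final iteration count. Theorem 4.3 shows that some delay $c>0$ is necessary for deterministic algorithms that report observed pairs.

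### 1.1. Optimal rates for monotone inclusions

Kim [12] and Lieder [18] proved that Halpern's iteration for the reflected resolvent produces, after $k$ evaluations, an observed pair with $\|v_k\|\le R/(\lambda k)$. Park and Ryu [20] proved the corresponding lower bound. For every deterministic algorithm making $k$ evaluations, in sufficiently large dimension, some $A$ forces

$$\|A_\lambda x_k\|\ge \frac{R}{\lambda(k+1)}. \tag{1.3}$$

Recall that $\|A_\lambda x\|\le\|v\|$ whenever $v\in Ax$. Boţ and Nguyen [6] obtained the rate $o(1/k)$ for each fixed operator, with weak convergence.

### 1.2. Optimal rates for convex minimization

Güler's second accelerated method [10] (see also [4]) gives $f(x_k)-\min f\le R^2/(\lambda k^2)$. Drori [8] proved that no deterministic method with $k$ first-order oracle calls has a dimension-free guarantee better than $(1-o(1))LR^2/k^2$ on convex functions with $L$-Lipschitz gradient. Each such function is a Moreau envelope $f_\lambda\le f$ with $\lambda=1/L$ and $\nabla f_\lambda=(\partial f)_\lambda$. Therefore the worst case of any deterministic algorithm using $J_{\lambda\partial f}$ satisfies

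$$f(x_k)-\min f\ge\frac{(1-o(1))R^2}{\lambda k^2}. \tag{1.4}$$

For a prescribed $k$, gradients of size $\mathcal O(1/k^2)$ are obtained by following an accelerated method with one whose inertia decreases [13, 19]. Proximal versions appear in [16], and parameter-free methods in [14].

### 1.3. Algorithms for both problems

Regularization with a time-dependent index remains a standard way of extending accelerated dynamics to operators; see, for instance, [15]. Lee, Ryu, and Yun [17] use instead a decomposition of the operator into a subdifferential and a monotone remainder. We know of no earlier algorithm that attains both bounds in (1.2) from a single resolvent.

Running the methods of Kim and Güler side by side loses factors $2$ and $4$, and leaves two sequences to choose from. Function values are not available to make this choice. The smaller residual need not belong to the point with the smaller value.

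### 1.4. Relative errors and safeguards

Protecting a fast method by a safe one is a familiar idea [11, 22]. Our safeguard uses the relative error criterion and the Haugazeau-type projection of Solodov and Svaiter [21]. The three elementary iterations of section 2.1 are also known in substance. What is new in (CLIPA) is the rule that selects a single iterate, the transfer of progress between its two sequences, and the schedule that preserves both constants.

### 1.5. Organization of the paper

Section 2 defines (CLIPA) and treats general operators. Section 3 treats subdifferentials. Section 4 proves the two obstructions, and section 5 lists open questions. Two auxiliary estimates are proved in the appendix.

## 2. Convergence of the algorithm for maximally monotone operators

Replacing $A$ by $\lambda A$, we take $\lambda=1$ in the construction and in the proofs of sections 2 and 3. We write $J=J_A$. The theorems are stated for general $\lambda$.

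### 2.1. A certified large-step inertial proximal algorithm

A *Halpern step* acts on a triple $(\ell,p,g)$ with $\ell>0$ and $g\in Ap$:

$$y=\frac{x_0+\ell(p-g)}{\ell+1},\qquad(\ell^+,p^+,g^+)=(\ell+1,\ Jy,\ y-Jy). \tag{H}$$

A *Güler step* acts on a triple $(t,\xi,z)$ with $t\ge0$:

$$t^+=1+\sqrt{1+t^2},\quad y=\xi+\frac2{t^+}(z-\xi),\quad \xi^+=Jy,\quad z^+=z-t^+(y-Jy). \tag{G}$$

Note that $t^+\ge t+1$. A *reversed run* of length $n$ starts from $y_1=\zeta_0$ and computes $\zeta_1,\dots,\zeta_n$ by

$$\zeta_i=Jy_i,\qquad y_{i+1}=\zeta_i+\frac{n-i}{n-i+3}\,(2\zeta_i-\zeta_{i-1}-y_i). \tag{R}$$

We use (G) and (R) to approximate a resolvent of large index. Given $w\in\mathcal H$ and $n\ge3$, set

$$\ell=\frac{n^2}{16},\qquad \widetilde J(y)=J\Big(y+\frac{w-y}{2\ell}\Big).$$

The *large step* $\mathrm{LS}(w,n)$ performs $n$ steps (G) from $(0,w,w)$, followed by a reversed run of length $n$ from the resulting point $\xi$. Both use $\widetilde J$ in place of $J$. The large step costs $2n$ evaluations and returns the last observed pair $(p,g)$ of $A$. We say that it *passes* if

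$$\|2\ell g+p-w\|\le\ell\|g\|. \tag{2.1}$$

By the Cauchy–Schwarz and triangle inequalities, (2.1) implies

$$\langle g,w-p\rangle\ge\ell\|g\|^2,\qquad\|w-p\|\le3\ell\|g\|. \tag{2.2}$$

Fix $\eta\in(0,\frac14]$ and $\gamma\in\{0,\frac17\}$, and put $\varepsilon(K)=\eta(\log K)^{-\gamma}$. Fix an integer $K_0\ge3$ such that

$$\varepsilon(K)^4K\ge64\quad\text{for all real }K\ge K_0. \tag{2.3}$$

The index $k$ counts evaluations of $J$. The iterate $(x_k,v_k)$ is the pair most recently reported once $k$ evaluations have been made and processed.

> **(CLIPA)**
>
> **Start.** Form the triple $(1,Jx_0,x_0-Jx_0)$ and apply $K_0-1$ steps (H), reporting each pair. Keep the last triple as the *reserve*. Set $u_0=x_0$ and $(t,\xi,z)=(0,x_0,x_0)$.
>
> **Round $j\ge1$.** Put $\varepsilon_j=\eta$ if $j\ge2$ and round $j-1$ was certified. Otherwise put $\varepsilon_j=\varepsilon(K_{j-1})$. Set
> $$m_j=\lceil\varepsilon_jK_{j-1}\rceil,\quad n_j=\lceil\varepsilon_j^2K_{j-1}\rceil,\quad \ell_j=n_j^2/16,\quad K_j=K_{j-1}+m_j+6n_j.$$
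>
> 1. Apply $m_j$ steps (G) to $(t,\xi,z)$.
> 2. Compute $(p_j^0,g_j^0)=\mathrm{LS}(x_0,n_j)$, $(p_j,g_j)=\mathrm{LS}(u_{j-1},n_j)$ and $(q_j,h_j)=\mathrm{LS}(\xi,n_j)$. If one of them does not pass, stop the rounds and apply (H) to the reserve forever, reporting each pair. Otherwise make $(\ell_j,p_j^0,g_j^0)$ the reserve.
> 3. Let $u_j$ be the projection of $x_0$ onto
> $$C_j=\{u:\ \langle g_j,u-p_j\rangle\le0,\ \ \langle x_0-u_{j-1},u-u_{j-1}\rangle\le0\},$$
> and set $\rho_j=\|u_j-x_0\|$.
> 4. Apply the first case that holds.
>    - (a) If $2K_j^2\|g_j\|\le\rho_j$, call the round *certified*, report $(p_j,g_j)$, and reset $(t,\xi,z)=(2K_j,\ p_j,\ u_j-2K_j^2g_j)$.
>    - (b) If $2K_j\|h_j\|\le\rho_j$, report $(q_j,h_j)$.
>    - (c) Otherwise report $(p_j,g_j)$.

Round $j$ ends after exactly $K_j$ evaluations in total. The projection onto two half-spaces has a closed form [5]. Only a fixed number of vectors is stored.

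**Theorem 2.1.** *Let $A$ be maximally monotone with $S\neq\emptyset$, and let $(x_k,v_k)$ be generated by* (CLIPA).

(i) *For every $k\ge1$ we have $v_k\in Ax_k$ and*
$$\|v_k\|\le\frac{R}{\lambda\,(k-3\eta\min\{k,K_0\})}.$$

(ii) *The sequence $(x_k)$ converges strongly to $\operatorname{proj}_Sx_0$.*

(iii) *If every large step passes, then $\|v_k\|=o(1/k^2)$.*

### 2.2. Geometric interpretation

The set $C_j$ contains $S$. Hence $\rho_j$ is a computable lower bound on $R$ that relies on monotonicity alone.

In case (a), this bound shows that $p_j$ meets both targets in (1.2). The reset passes this progress on to Güler's sequence.

In case (b), the point $q_j$ has a provably small residual. If $A=\partial f$, it also inherits the value bound of Güler's sequence.

In case (c), the residual of $q_j$ is large compared with $\rho_j$. For a subdifferential this can happen only when $R$ is much larger than $\rho_j$. The residual of $p_j$ is then so small, relative to $R$, that $p_j$ meets the value target too.

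### 2.3. Proof of Theorem 2.1

We have $\varepsilon(K_{j-1})\le\varepsilon_j\le\frac14$. By (2.3), $\varepsilon_j^2K_{j-1}\ge1024$, so $m_j+6n_j\le\frac52\varepsilon_jK_{j-1}+7\le3\varepsilon_jK_{j-1}$. Also $\ell_j\ge\varepsilon_j^4K_{j-1}^2/16\ge4K_{j-1}$. Thus

$$K_j\le(1+3\varepsilon_j)K_{j-1}\le2K_{j-1},\qquad \ell_j\ge\frac{\varepsilon_j^4K_j^2}{64},\qquad\ell_j\ge2K_j. \tag{2.4}$$

Call a round *successful* if its three large steps pass.

**The discrete energy.** For $g\in Ap$ put
$$\mathcal E(\ell,p,g)=\ell^2\|g\|^2+\ell\langle g,p-x_0\rangle.$$
Since $\langle g,p-\bar x\rangle\ge0$,

$$\mathcal E(\ell,p,g)\le0\quad\Longrightarrow\quad\|g\|\le R/\ell. \tag{2.5}$$

Consider a step (H), and let $s=\ell g+(\ell+1)g^+$. From $p^++g^+=y$ we get
$$\ell(p^+-p)=x_0-p^+-s,\qquad(\ell+1)(p^+-p)=x_0-p-s.$$
Take the inner product of the first identity with $(\ell+1)g^+$ and of the second with $\ell g$, and subtract. This gives
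$$\mathcal E(\ell,p,g)-\mathcal E(\ell^+,p^+,g^+)=\ell(\ell+1)\langle g^+-g,p^+-p\rangle\ge0.$$

The initial triple has zero energy, and each new reserve has nonpositive energy by (2.2). So (2.5) applies to every reserve and to every triple produced by (H).

**Estimates.** Set $\rho_0=0$ and $\delta_j=\ell_j\|g_j\|$. We claim that, for each successful round,

$$\rho_j^2+\|u_j-\bar x\|^2\le R^2,\qquad\rho_j^2\ge\rho_{j-1}^2+\delta_j^2,\qquad\langle g_j,u_j-p_j\rangle=0. \tag{2.6}$$

Let $W_j=\{u:\langle x_0-u_j,u-u_j\rangle\le0\}$, so that $W_0=\mathcal H$ and $u_j=\operatorname{proj}_{W_j}x_0$. If $S\subset W_{j-1}$, then monotonicity gives $S\subset C_j$. Hence $u_j$ is well defined, and $C_j\subset W_j$ by the characterization of projections. By induction $\bar x\in W_j$, which is the first claim.

Since $u_j\in W_{j-1}$, we have $\rho_j^2\ge\rho_{j-1}^2+\|u_j-u_{j-1}\|^2$. By (2.2),
$$\langle g_j,u_{j-1}-u_j\rangle\ge\langle g_j,u_{j-1}-p_j\rangle\ge\ell_j\|g_j\|^2.$$
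So $\|u_j-u_{j-1}\|\ge\delta_j$, and the second claim follows.

Suppose that $\langle g_j,u_j-p_j\rangle<0$. Then $u_j$ minimizes $\|\cdot-x_0\|$ on $W_{j-1}$ locally, hence globally. Thus $u_j=u_{j-1}$, which contradicts (2.2). This proves (2.6).

We now prove (i). For $k\le K_0$, (2.5) gives $\|v_k\|\le R/k$. Until the next report, $\|v_k\|\le R/K_0$ and $k\le K_1\le K_0+3\eta K_0$. If round 1 fails, then for $k>K_1$
$$\|v_k\|\le \frac{R}{K_0+k-K_1}\le \frac{R}{k-3\eta K_0}.$$

If round $j$ is successful, then $\|g_j\|\le\rho_j/\ell_j\le\rho_j/(2K_j)$. In all three cases the reported residual is therefore at most $R/(2K_j)$. This report is used only while $k\le K_{j+1}\le2K_j$, so $\|v_k\|\le R/k$.

If round $j+1$ then fails, the reserve has $\ell_j\ge K_{j+1}$. For $k>K_{j+1}$, (2.5) gives $\|v_k\|\le R/(\ell_j+k-K_{j+1})\le R/k$. This proves (i).

**Convergence of $(x_k)$.** Suppose first that some round fails. The later queries satisfy
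$$y^+=\alpha x_0+(1-\alpha)(2J-I)y,\qquad \alpha=\frac1{\ell+1},$$
where $\ell$ increases by one at each step. Wittmann's theorem [23] states that this iteration of a nonexpansive map converges strongly to the fixed point nearest $x_0$ when the weights tend to zero, have infinite sum, and have bounded variation. The initial value of $y$ is irrelevant, since each step multiplies the distance between two orbits by at most $1-\alpha$. Hence the queries and their images under $J$ converge strongly to $\bar x$.

Suppose from now on that all rounds are successful. By (2.6),

$$\sum_{j\ge1}\delta_j^2\le R^2. \tag{2.7}$$

So $g_j\to0$ and $\|p_j-u_{j-1}\|\le3\delta_j\to0$. The graph of $A$ is sequentially weakly-strongly closed, so every weak cluster point of $(u_j)$ belongs to $S$. Such a point is within distance $R$ of $x_0$, and therefore equals $\bar x$. Thus $u_j\rightharpoonup\bar x$, and $\rho_j\to R$ by weak lower semicontinuity. Then (2.6) gives $u_j\to\bar x$ and $p_j\to\bar x$ strongly.

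It remains to show that all sufficiently late rounds are certified. If $\rho_1=0$, then $g_1=0$ and $x_0=p_1\in S$. In that case $R=0$, every $g_j$ vanishes, and every round is certified.

Assume $\rho_1>0$. If round $j$ is not certified, then (2.4) gives

$$\delta_j>\frac{\ell_j\rho_j}{2K_j^2}\ge\frac{\rho_1\varepsilon_j^4}{128}. \tag{2.8}$$

A round that follows a certified one has $\varepsilon_j=\eta$. Since $\delta_j\to0$, every sufficiently late certified round is followed by another certified round.

If the claim were false, all sufficiently late rounds would therefore be uncertified. Then (2.7) and (2.8) would give $\sum\varepsilon_j^8<\infty$. But $\varepsilon_j^7\ge\eta^7/\log K_{j-1}$, so
$$\log\log K_j-\log\log K_{j-1}\le\frac{3\varepsilon_j}{\log K_{j-1}}\le\frac{3\varepsilon_j^8}{\eta^7}.$$
This contradicts $K_j\to\infty$.

Thus, for large $j$, the reported pair is $(p_j,g_j)$ and $\varepsilon_j=\eta$. This proves (ii). Finally, for $K_j\le k<K_{j+1}$,
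$$k^2\|v_k\|\le4K_j^2\|g_j\|\le256\,\eta^{-4}\delta_j\to0,$$
which proves (iii). ∎

### 2.4. Comparison with related algorithms

By (1.3), the residual bound is optimal up to a constant number of evaluations. The estimate $\|A_{\lambda_k}x_k\|=o(1/k^2)$ for (PRINAM) uses a stronger oracle, namely resolvents of index proportional to $k^2$. (CLIPA) tries to build such resolvents from a fixed one and checks whether it has succeeded. After a failed check it becomes Halpern's iteration, so we do not claim the rate $o(1/k)$ of [6] for general operators.

## 3. The convex case

Let $A=\partial f$, where $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and has a minimizer. The algorithm and its parameters are unchanged.

### 3.1. Convergence results

**Theorem 3.1.** *Let $(x_k,v_k)$ be generated by* (CLIPA) *with $A=\partial f$.*

(i) *Every large step passes, and*
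$$\|v_k\|=o\Big(\frac1{k^2}\Big),\qquad f(x_k)-\min f=o\Big(\frac1{k^2}\Big).$$

(ii) *For every $k\ge2K_0^2$,*
$$f(x_k)-\min f\le\big(1+150\,\varepsilon(k)\big)\frac{R^2}{\lambda k^2},\qquad\|v_k\|\le\frac{128\,R}{\lambda\,\varepsilon(k)^2k^2}.$$

With $\gamma=\frac17$ and, say, $\eta=\frac14$, we obtain (1.2). By (1.4), its leading constant for the values is optimal. With $\gamma=0$, that constant becomes $1+150\eta$, and the subgradient bound is $\mathcal O(1/k^2)$ uniformly in $f$.

*Proof.* **I. The large steps pass.** Consider $\mathrm{LS}(w,n)$. Put $\Lambda=2\ell=n^2/8>1$ and
$$\phi=\frac{\Lambda}{\Lambda-1}\Big(f+\frac1{2\Lambda}\|\cdot-w\|^2\Big).$$
The inclusion $y\in p+\partial\phi(p)$ is equivalent to $y+(w-y)/\Lambda\in p+\partial f(p)$. Hence $\widetilde J=J_{\partial\phi}$. The minimizer of $\phi$ is $J_{\Lambda A}w$; let $d=\|w-J_{\Lambda A}w\|$.

By Lemma A.1, the $n$ steps (G) produce a point $\xi$ with $\phi(\xi)-\min\phi\le d^2/n^2$. By Lemma A.2, the reversed run then ends with $\|y_n-\zeta_n\|\le\sqrt6\,d/n^2$.

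The returned pair is $p=\zeta_n$, $g=y_n+(w-y_n)/\Lambda-p$. Therefore the error $r=\Lambda g+p-w$ equals $(\Lambda-1)(y_n-\zeta_n)$, and
$$\|r\|\le\frac{\sqrt6}8\,d\le\frac d3.$$
Moreover, $\Lambda g=(I-J_{\Lambda A})(w+r)$, and $I-J_{\Lambda A}$ is nonexpansive. So $\Lambda\|g\|\ge d-\|r\|\ge2\|r\|$, which is (2.1).

Assertion (i) now follows from Theorem 2.1 and the inequality $f(x_k)-\min f\le\langle v_k,x_k-\bar x\rangle$.

**II. The discrete energy.** At all times, the main triple $(t,\xi,z)$ satisfies

$$t^2\big(f(\xi)-\min f\big)+\|z-\bar x\|^2\le R^2, \tag{3.1}$$

where the first term is zero if $t=0$. This holds initially and is preserved by (G), by Lemma A.1. To treat a reset, note that (2.6) gives

$$f(p_j)-\min f\le\langle g_j,p_j-\bar x\rangle=\langle g_j,u_j-\bar x\rangle\le R\|g_j\|. \tag{3.2}$$

After a reset we have $z=u_j-\frac{t^2}2g_j$ and $\frac{t^2}2\|g_j\|\le\rho_j$. The left side of (3.1) is then at most
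$$t^2\langle g_j,u_j-\bar x\rangle+\|z-\bar x\|^2=\|u_j-\bar x\|^2+\frac{t^4}4\|g_j\|^2\le\|u_j-\bar x\|^2+\rho_j^2\le R^2.$$

**III. Counting evaluations.** Let $k\ge2K_0^2$, and choose $j$ with $K_j\le k<K_{j+1}$. Write $K=K_j$ and $e=\varepsilon(K)$. Then $K\ge k/2\ge K_0^2$.

Since $2^{1/7}\le\frac87$, we have $\varepsilon(\sqrt K)\le\frac87e$ and $\varepsilon(k)\le e\le\frac87\varepsilon(k)$. Applying (2.3) at $\sqrt K$ gives $e^8K\ge(\frac78)^8\,64^2\ge2^{10}$. As $e\le\frac14$,

$$e^6K\ge2^{14}. \tag{3.3}$$

Let $t_i$ be the value of $t$ after step 1 of round $i$, and let $t_0=0$. If round $i-1$ was certified, then $t_i\ge2K_{i-1}\ge K_i$. Otherwise $\varepsilon_i=\varepsilon(K_{i-1})$ and $t_i\ge t_{i-1}+m_i$, so
$$K_i-t_i\le K_{i-1}-t_{i-1}+6n_i.$$

Let $i_0$ be the first index with $K_{i_0}\ge\sqrt K$. Then $K_{i_0}-t_{i_0}\le2\sqrt K$. If $i>i_0$ and round $i-1$ was not certified, then
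$$6n_i\le7\varepsilon_i^2K_{i-1}\le8e\,m_i,\qquad\text{hence}\qquad6n_i\le\frac{8e}{1+8e}(K_i-K_{i-1}).$$
Summing, we obtain $K-t_j\le2\sqrt K+\frac{8e}{1+8e}K$. Since $e^2K\ge400$ and $(1+8e)(1+9e)\le10$, it follows that

$$t_j\ge\frac K{1+8e}-2\sqrt K\ge\frac K{1+9e}\ge\frac K4. \tag{3.4}$$

**IV. The three cases.** Apply (2.2) to $\mathrm{LS}(\xi,n_j)$. The subgradient inequality and (3.1) give
$$f(q_j)-\min f+\ell_j\|h_j\|^2\le f(\xi)-\min f\le R^2/t_j^2.$$
By (2.4), $\ell_j\ge e^4K^2/64$. Together with (3.4), this yields

$$f(q_j)-\min f\le\frac{(1+9e)^2R^2}{K^2},\qquad\|h_j\|\le\frac{32R}{e^2K^2}. \tag{3.5}$$

*Case* (a). After the reset, (3.1) gives $f(p_j)-\min f\le R^2/(2K)^2\le R^2/k^2$. Also $\|g_j\|\le R/(2K^2)\le2R/k^2$.

*Case* (b). The round is not certified, so $\varepsilon_{j+1}=e$ and $k\le(1+3e)K$. For $e\le\frac14$,
$$(1+9e)^2(1+3e)^2\le1+126e\le1+150\,\varepsilon(k).$$
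Both bounds now follow from (3.5).

*Case* (c). Here $\rho_j<2K\|h_j\|$. By (2.6), (3.5) and (3.3),
$$\|g_j\|\le\frac{\rho_j}{\ell_j}\le\frac{2^{12}R}{e^6K^3}\le\frac R{4K^2}\le\frac R{k^2}.$$
Then (3.2) gives $f(p_j)-\min f\le R^2/k^2$. ∎

### 3.2. Explicit methods

Every $\lambda$-cocoercive map $F:\mathcal H\to\mathcal H$ equals $A_\lambda$ for a maximally monotone $A$, with $J_{\lambda A}=I-\lambda F$. If $F=\nabla\varphi$, then $A=\partial f$ and $\varphi=f_\lambda$ for a convex $f$ [5]. Thus (CLIPA) can be run with one evaluation of $F$ per iteration. Provided $F$ has a zero, Theorems 2.1 and 3.1 give the same bounds for $\|F(x_k)\|$ and, in the gradient case, for $\varphi(x_k)-\min\varphi$.

## 4. Two obstructions

### 4.1. Preset coefficients

A *preset algorithm* is given by indices $\lambda_k>0$ and real numbers $a_{kj},b_{kj}$, all independent of $A$ and $x_0$, through

$$y_k=x_0-\sum_{j<k}a_{kj}A_{\lambda_j}(y_j),\qquad x_k=x_0-\sum_{j\le k}b_{kj}A_{\lambda_j}(y_j). \tag{4.1}$$

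This class contains (RIPA), (PRINAM) and the methods of [6, 10, 12] when their initial points coincide. Set $\Lambda_k=\lambda_1+\dots+\lambda_k$. We test (4.1) on linear operators, as is customary in the stability theory of numerical integrators and in lower bounds for oblivious methods [1].

**Theorem 4.1.** *Consider a preset algorithm.*

(i) *Let $\dim\mathcal H=\infty$. Suppose that $(x_k)$ is bounded for every $x_0$ and every maximally monotone operator with a zero. Let $\tau_k>0$ satisfy $f(x_k)=\mathcal O(\tau_k)$ for every $x_0$ and every continuous nonnegative quadratic form $f$, with a constant that may depend on both. Then $\inf_k\Lambda_k\tau_k>0$.*

(ii) *Let $\lambda_k\le\bar\lambda$ for all $k$. Suppose only that $(x_k)$ is bounded for every $x_0\in\mathbb R^2$ and each operator $A(s_1,s_2)=\omega(-s_2,s_1)$, $\omega\in\mathbb R$. Let $\tau_k$ be the supremum of $f(x_k)$ over the functions $f(x)=zx^2/2$ on $\mathbb R$ with $0<z\le1/\bar\lambda$, starting from $x_0=1$. Then $k^2\tau_k\to+\infty$.*

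*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $A$ be multiplication by $z$, where $\operatorname{Re}z\ge0$. Induction in (4.1) gives $x_k=r_k(z)x_0$, with
$$r_k(z)=\frac{P_k(z)}{\prod_{j\le k}(1+\lambda_jz)},\qquad\deg P_k\le k,\qquad r_k(0)=1.$$
The function $r_k$ is bounded and holomorphic in the right half-plane. The function

$$\tilde r_k(z)=r_k(z)\prod_{j\le k}\frac{1+\lambda_jz}{1-\lambda_jz} \tag{4.2}$$

is bounded and holomorphic in the left half-plane, and $|\tilde r_k|=|r_k|$ on the imaginary axis.

(i) It suffices to work in a separable closed subspace, extending operators by zero on its orthogonal complement. Let $(\omega_n)$ enumerate $\mathbb Q$. Multiplication by $(i\omega_n)$ on complex $\ell^2$, regarded as a real space, is maximally monotone. The uniform boundedness principle gives $M\ge1$ such that $|r_k(i\omega)|\le M$ for all $k$ and all real $\omega$.

By the maximum principle, $r_k$ and $\tilde r_k$ are bounded by $M$ in their respective half-planes. For $|z|\le1/(2\Lambda_k)$ we have $\prod(1+\lambda_j|z|)\le2$ and $\prod(1-\lambda_j|z|)\ge\frac12$. Hence $|r_k|\le4M$ on this disc. The Schwarz lemma gives $|r_k(z)-1|\le10M\Lambda_k|z|$ there. In particular,
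$$|r_k(z_k)|\ge\frac12\qquad\text{at}\qquad z_k=\frac1{20M\Lambda_k}\le\frac1{\lambda_1}.$$

Now let $(\sigma_n)$ be dense in $[0,1/\lambda_1]$, and take $f(s)=\frac12\sum\sigma_ns_n^2$ on real $\ell^2$. Apply the uniform boundedness principle to the diagonal operators with entries $(\sigma_n/\tau_k)^{1/2}r_k(\sigma_n)$. It gives $C$ such that $z\,r_k(z)^2\le C\tau_k$ on $[0,1/\lambda_1]$ for all $k$. Taking $z=z_k$ proves (i).

(ii) By scaling, take $\bar\lambda=1$. Suppose that $\tau_k\le C/k^2$ along a subsequence, and work along it. Then $|r_k|\le\frac12$ on $[a_k,1]$, where $a_k=8C/k^2$.

For large $k$ we thus have $|P_k|\le2^k$ on $[\frac12,1]$. Bernstein's bound for the growth of a polynomial off an interval gives $|P_k(z)|\le(C_1(1+|z|))^k$ on $\mathbb C$, with an absolute constant $C_1\ge1$. Consequently the functions
$$\omega\mapsto k^{-1}\log^+|r_k(i\omega)|$$
are dominated by $\log(C_1(1+|\omega|))$. By hypothesis they tend to zero pointwise. Their Poisson integrals $U_k$ therefore tend to zero in both open half-planes, and are uniformly bounded on bounded sets.

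Fix $0<\rho\le\frac12$. The Poisson inequality for $r_k$ and $\tilde r_k$, together with (4.2), gives
$$k^{-1}\log^+|r_k(z)|\le U_k(z)+3\rho\qquad(|z|=\rho,\ \operatorname{Re}z\ne0).$$
By dominated convergence, the mean of the left side over this circle is at most $3\rho+o(1)$. That function is nonnegative and subharmonic in the unit disc, so on $|z|\le\rho/2$ it is at most three times this mean. Hence, for large $k$,
$$\log|r_k(z)|\le10\rho k\qquad(|z|\le\rho/2).$$

Consider the disc $|z-a_k|<\rho/4$, slit along $[a_k,a_k+\rho/4)$. The map $\zeta=\sqrt{4(a_k-z)/\rho}$ sends it onto the right half of the unit disc. At a real point $\zeta$, the semicircle has harmonic measure $\frac4\pi\arctan\zeta\le2\zeta$.

The subharmonic function $\log|2r_k|$ is nonpositive on the slit and at most $10\rho k+\log2$ on the circle. Evaluating it at $z=0$, we obtain
$$\log2\le2\sqrt{4a_k/\rho}\,\big(10\rho k+\log2\big).$$
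The right side tends to $20\sqrt{32C\rho}$. For small $\rho$ this is a contradiction. ∎

**Corollary 4.2.** *Let $\dim\mathcal H=\infty$, and let $(\lambda_k)$ be given. The following are equivalent.*

(a) *Some preset algorithm with these indices converges weakly to a zero for every maximally monotone operator that has one, and satisfies $f(x_k)-\min f=\mathcal O(1/k^2)$ whenever that operator is $\partial f$.*

(b) $\inf_k\Lambda_k/k^2>0$.

*Proof.* Theorem 4.1(i) shows that (a) implies (b). Under (b) we have $\sum\lambda_k^2=\infty$, so the proximal point method converges weakly [7]. It also satisfies $f(x_k)-\min f\le R^2/(2\Lambda_k)$ [9]. ∎

*Remark 1.* In [2] the error is measured by a Moreau envelope. Theorem 4.1(i) remains true with $f_{\mu_k}(x_k)$ in place of $f(x_k)$, for any $0<\mu_k\le\Lambda_k$. In its proof, $z\,r_k(z)^2$ becomes $z\,r_k(z)^2/(1+\mu_kz)$, and $\mu_kz_k\le\frac1{20}$.

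### 4.2. A positive delay is necessary

Both (CLIPA) and Kim's method report observed pairs. In this model, keeping Kim's bound exactly rules out acceleration, however adaptive the algorithm is.

**Theorem 4.3.** *Let $\dim\mathcal H\ge4$. Consider a deterministic algorithm that, after $k$ evaluations of $J_{\lambda A}$, reports one of its observed pairs $(x_k,v_k)$. Suppose that $\|v_k\|\le R/(\lambda k)$ for every $k\ge1$ and every maximally monotone $A$ with a zero. Then, for every $k$, there is a continuous convex $f$ with a minimizer such that $R>0$ and*
$$f(x_k)-\min f\ge\frac{R^2}{4\lambda k}.$$

*Proof.* Take $\lambda=1$ and $x_0=0$, and fix a unit vector $a$. The first query must be $0$, since otherwise the bound fails for $A=I$.

We claim that if the first $k\ge1$ observed pairs are $(-ia,a)$, $1\le i\le k$, then the next query is $-ka$. Suppose that it is $y=-ka+w$ with $w\neq0$. Choose a unit vector $b$ orthogonal to $a$ and $w$, and set
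$$x^*=-ka-\sqrt k\,b,\qquad\text{so that}\qquad\frac{\|x^*\|^2}{(k+1)^2}=\frac k{k+1}.$$
The $k$ observed pairs together with $(x^*,0)$ form a monotone set. We add a pair $(p,g)$ with $p+g=y$ and $\|g\|^2>k/(k+1)$.

If $\langle a,w\rangle\ge1$, take $g=a$. Monotonicity is preserved because $\langle a,p-x^*\rangle=\langle a,w\rangle-1\ge0$.

If $\langle a,w\rangle<1$, choose a four-dimensional subspace containing $a,b,w$, and on it a skew-symmetric isometry $Q$ with $Qb=a$. Then $Q^2=-I$. The graph of $x\mapsto Q(x-x^*)/\sqrt k$ is monotone and contains $(x^*,0)$ and $(-ka,a)$. It also contains $(p,g)=(y-g,g)$, where
$$g=\frac{(I+\sqrt k\,Q)(\sqrt k\,b+w)}{k+1}.$$
Direct computation gives
$$\|g\|^2=\frac{k+\|w\|^2}{k+1},\qquad\langle a,g\rangle=\frac{k+\langle a,w\rangle}{k+1}<1.$$
By skew-symmetry, $\langle a-g,-ka-p\rangle=0$. So for $i\le k$,
$$\langle a-g,-ia-p\rangle=(k-i)\big(1-\langle a,g\rangle\big)\ge0.$$

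In either case, extend the resulting monotone set to a maximally monotone operator. For this operator $R\le\|x^*\|$, and all $k+1$ observed residuals exceed $R/(k+1)$. This contradiction proves the claim.

Now take $f(x)=\max\{\langle a,x\rangle+2k,\,0\}$, for which $R=2k$. By the claim and induction, the first $k$ observed pairs are $(-ia,a)$. Hence $f(x_k)-\min f\ge k=R^2/(4k)$. ∎

## 5. Conclusion, perspectives

In infinite dimension, every preset algorithm needs growing indices to combine convergence for all solvable monotone inclusions with the rate $\mathcal O(1/k^2)$. With feedback, one fixed resolvent gives both minimax leading constants and strong convergence to the nearest solution.

These are results about oracle complexity with exact resolvents. The threshold $K_0$ is large, the correction $(\log k)^{-1/7}$ decays slowly, and we make no claim about numerical performance. Three questions remain open:

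1. What is the smallest possible delay $c$ in (1.2)?
2. Can the delay in the value bound also be made constant?
3. Do similar guarantees hold with inexact resolvents, or for splitting methods that access several operators separately?

## Appendix A. Auxiliary results

Here $\phi$ is proper, convex and lower semicontinuous, $x^*$ is a minimizer, and $J=J_{\partial\phi}$. The first lemma is the known energy estimate for Güler's method [4, 10]. The second is a proximal counterpart of the estimate in [13], with the explicit weights of [24]. We include both proofs.

**Lemma A.1.** *A step* (G) *does not increase $t^2(\phi(\xi)-\min\phi)+\|z-x^*\|^2$, where the first term is zero if $t=0$.*

*Proof.* Put $s=t^+$ and $g=y-\xi^+\in\partial\phi(\xi^+)$. Then $s^2=t^2+2s$ and $s^2y=t^2\xi+2sz$. By the subgradient inequality, the increase is at most
$$t^2\langle g,\xi^+-\xi\rangle+2s\langle g,\xi^+-x^*\rangle-2s\langle g,z-x^*\rangle+s^2\|g\|^2.$$
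This equals $s^2\langle g,\xi^+-y\rangle+s^2\|g\|^2=0$. ∎

**Lemma A.2.** *A reversed run* (R) *from $\zeta_0\in\operatorname{dom}\phi$ satisfies*
$$\|y_n-\zeta_n\|^2\le\frac{6\,(\phi(\zeta_0)-\phi(\zeta_n))}{(n+1)(n+2)}.$$

*Proof.* For $1\le i\le n$, write $m=n+1-i$ and set
$$g_i=y_i-\zeta_i,\quad d_i=\zeta_{i-1}-\zeta_i,\quad B_i=\frac1{(m+1)(m+2)},\quad b_i=\frac2{m(m+1)(m+2)}.$$
For $i<n$ we have $B_{i+1}-B_i=b_i$ and $b_i/b_{i+1}=(n-i)/(n-i+3)$.

Define $T_0=0$ and $T_i=\frac{b_i}2(d_i+g_i)$. The recursion (R) says that $\frac{b_i}2(d_i-g_i)=T_{i-1}$. Hence

$$b_ig_i=T_i-T_{i-1},\qquad b_id_i=T_i+T_{i-1}. \tag{A.1}$$

Add the inequalities $\phi(\zeta_{i-1})-\phi(\zeta_i)\ge\langle g_i,d_i\rangle$ with weights $B_i$, and the inequalities $\phi(\zeta_n)-\phi(\zeta_i)\ge\langle g_i,\zeta_n-\zeta_i\rangle$ with weights $b_i$. Since $\zeta_n-\zeta_i=-\sum_{l>i}d_l$, we get
$$B_1\big(\phi(\zeta_0)-\phi(\zeta_n)\big)\ge\sum_{i=1}^n\big(B_i\langle g_i,d_i\rangle-\langle T_{i-1},d_i\rangle\big).$$

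Put $D(m)=m(m+1)(m+2)(m+3)/4$. By (A.1) and $B_i/b_i=m/2$, the $i$th summand equals
$$\frac{b_i}2\|g_i\|^2+D(m-1)\|T_i\|^2-D(m)\|T_{i-1}\|^2.$$
The last two terms telescope to zero, because $D(0)=0$ and $T_0=0$. Since $b_n=\frac13$, the lemma follows. ∎

## References

[1] Y. Arjevani and O. Shamir, *On the iteration complexity of oblivious first-order optimization algorithms*, in Proc. ICML, 2016.

[2] H. Attouch and S. C. László, *Newton-like inertial dynamics and proximal algorithms governed by maximally monotone operators*, SIAM J. Optim., 30 (2020), pp. 3252–3283.

[3] H. Attouch and J. Peypouquet, *Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators*, Math. Program., 174 (2019), pp. 391–432.

[4] M. Barré, A. B. Taylor, and F. Bach, *Principled analyses and design of first-order methods with inexact proximal operators*, Math. Program., 201 (2023).

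[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[6] R. I. Boţ and D.-K. Nguyen, *Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$*, SIAM J. Numer. Anal., 61 (2023).

[7] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., 29 (1978), pp. 329–345.

[8] Y. Drori, *The exact information-based complexity of smooth convex minimization*, J. Complexity, 39 (2017), pp. 1–16.

[9] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), pp. 403–419.

[10] O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim., 2 (1992), pp. 649–664.

[11] Z. Jia, Y. Shehu, and Y. Yao, *Anderson Acceleration of the Proximal Point Method: The Exact Adaptive Minimax, a Spectral Phase Transition, and Optimal Safeguarding*, arXiv:2607.24643, 2026.

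[12] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., 190 (2021), pp. 57–87.

[13] D. Kim and J. A. Fessler, *Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions*, J. Optim. Theory Appl., 188 (2021), pp. 192–219.

[14] G. Lan, Y. Ouyang, and Z. Zhang, *Optimal and Parameter-Free Gradient Minimization Methods for Convex and Nonconvex Optimization*, arXiv:2310.12139, 2023.

[15] M. H. Le and A. Simonetto, *High-Resolution Inertial Dynamics with Time-Rescaled Gradients for Nonsmooth Convex Optimization*, arXiv:2603.25401, 2026.

[16] J. Lee, C. Park, and E. K. Ryu, *A geometric structure of acceleration and its role in making gradients small fast*, in Proc. NeurIPS, 2021.

[17] J. Lee, E. K. Ryu, and C. Yun, *Nesterov Acceleration with Operator Decomposition*, arXiv:2604.11105, 2026.

[18] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 15 (2021), pp. 405–418.

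[19] Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky, *Primal–dual accelerated gradient methods with small-dimensional relaxation oracle*, Optim. Methods Softw., 36 (2021).

[20] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, in Proc. ICML, 2022.

[21] M. V. Solodov and B. F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program., 87 (2000), pp. 189–202.

[22] A. Themelis and P. Patrinos, *SuperMann: A superlinearly convergent algorithm for finding fixed points of nonexpansive operators*, IEEE Trans. Automat. Control, 64 (2019).

[23] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math., 58 (1992), pp. 486–491.

[24] K. Zhou, L. Tian, A. M.-C. So, and J. Cheng, *Practical schemes for finding near-stationary points of convex finite-sums*, in Proc. AISTATS, 2022.
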